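\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ws}{w^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Fast Rates for Almost Every Non-convex Learning Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider empirical risk minimization (ERM) with non-convex, non-smooth losses. Its worst-case excess risk is of order $1/\sqrt n$, and the known $1/n$ guarantees assume properties of the risk landscape that can rarely be checked. In this paper we show that a small random linear tilt of the problem makes such assumptions unnecessary. For any $G$-Lipschitz loss on any compact domain of Gaussian width $\omega$, with probability $1-\delta$ over a single Gaussian tilt of scale $s$, ERM has excess risk $O(G^2\omega/(\delta s n))$ at every sample size $n$. We determine the smoothed minimax rate of every domain up to absolute constants. We also prove that for almost every tilt ERM is asymptotically normal and efficient, without any smoothness or algebraic structure. As an application we show that $k$-means attains the $1/n$ rate for almost every bounded source.
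\end{abstract}

\section{Introduction}
\emph{Empirical risk minimization} is the common template behind regression, clustering, maximum likelihood and the training of neural networks. Its theory describes two regimes. In the worst case the excess risk decays as $1/\sqrt n$, and for non-convex problems this happens already with the square loss \cite{LBW,BLL}. Under regularity conditions it decays as $1/n$, and the estimate has Gaussian fluctuations \cite{Huber,vdV}. A large literature identifies sufficient conditions for the second regime \cite{BM,vE,GS,MBM,Liu}. They concern the landscape of a risk function that the learner does not know, and they are hard to verify even for $k$-means \cite{AGG}. This leaves a basic question: \emph{which of the two regimes is typical?}

To make the question precise we adopt the viewpoint of smoothed analysis \cite{ST}. An adversary chooses the learning problem, and nature then tilts it by a small random linear function. This is the standard notion of genericity in optimization. For smooth or semi-algebraic objectives, almost every tilt is known to produce a well-behaved minimizer \cite{DIL}. These results are qualitative, however, and they do not cover the expectation of a non-smooth loss under an arbitrary distribution.

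In this paper we answer the question for all Lipschitz losses on all compact domains. The fast regime is the typical one, in the finite-sample sense and in the asymptotic sense. The constant in the fast rate is governed by the same quantity as the constant in the slow rate, the Gaussian width of the domain.

\subsection{Setting and Main Results}
\subsubsection{Basic definitions and assumptions}
Let $\W\subseteq\R^d$ be a nonempty compact set. Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard Gaussian vector, and
\[
\omega(A)=\E\sup_{w\in A}Z^\top w
\]
is the \emph{Gaussian width} of a set $A$. A \emph{learning problem} is a distribution $\cP$ over continuous losses $\ell:\W\to\R$ with $\E\max_\W|\ell|<\infty$. Its \emph{risk} is the continuous function $F=\E\ell$. Given $n$ independent losses, ERM returns any measurably chosen minimizer $\hat w_n$ of their average.

A centered process $X$ on $\W$ is \emph{$G$-sub-Gaussian} if
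\[
\E\exp\big(\lambda(X(u)-X(w))\big)\le\exp\big(\lambda^2G^2\|u-w\|^2/2\big)\qquad\text{for all }u,w\in\W,\ \lambda\in\R .
\]
We call a problem $G$-sub-Gaussian if $\ell-F$ is. By Hoeffding's lemma, this holds whenever the losses are $G$-Lipschitz.

\subsubsection{The smoothed model}
For $\sigma\in\R^d$, the \emph{tilted problem} $\cP_\sigma$ is the law of the loss $w\mapsto\ell(w)-\sigma^\top w$. Its risk, excess risk and sublevel sets are
\[
F_\sigma(w)=F(w)-\sigma^\top w,\qquad \Delta_\sigma(w)=F_\sigma(w)-\min_\W F_\sigma,\qquad \W_\sigma(r)=\{w\in\W:\Delta_\sigma(w)\le r\}.
\]
The adversary chooses $\cP$, nature draws $\sigma\sim N(0,s^2I)$ once, and the learner faces $\cP_\sigma$. In many cases a tilt is simply a perturbation of the data. For example, with the loss $\frac12\|w-z\|^2$ it amounts to a shift of the observations $z$. Section \ref{sec:implications} treats more general perturbations of the data.

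Our analysis revolves around the convex Lipschitz function
\[
\Phi(\sigma)=\max_{w\in\W}\{\sigma^\top w-F(w)\}=-\min_\W F_\sigma .
\]

\subsubsection{Main results}
Our first theorem says that one draw of the tilt yields a fast rate at all sample sizes. Here and below $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $F:\W\to\R$ be continuous, $s>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\sigma\sim N(0,s^2I)$, the following holds. For every $G>0$, every $G$-sub-Gaussian problem with risk $F_\sigma$, every $n\ge1$ and every $x\ge1$,
\[
\Pr\left[\Delta_\sigma(\hat w_n)>Cx\,\frac{G^2\,\omega(\W)}{\delta\, s\, n}\right]\le e^{-x},
\]
where the probability is over the sample.
\end{theorem}

The bound involves neither the dimension nor logarithmic factors. The factor $1/\delta$ is necessary (see the appendix). The next theorem shows that the dependence on the other parameters is the right one for \emph{every} domain. Define the smoothed minimax risk
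\[
\mathcal R_n(\W,G,s)=\inf_{\hat w}\ \sup_{\cP}\ \E\,\Delta_\sigma(\hat w).
\]
The supremum is over $G$-sub-Gaussian problems. The infimum is over learners that observe $\sigma$ and $n$ losses from $\cP_\sigma$ and return a point of $\W$. The expectation includes $\sigma\sim N(0,s^2I)$.

\begin{theorem}\label{thm:minimax}
For every compact $\W$, all $G,s>0$ and all $n\ge1$,
\[
\frac16\,\omega(\W)\min\left\{\frac{G}{\sqrt n},\frac{G^2}{sn}\right\}\ \le\ \mathcal R_n(\W,G,s)\ \le\ C\,\omega(\W)\min\left\{\frac{G}{\sqrt n},\frac{G^2}{sn}\right\},
\]
and ERM attains the upper bound.
\end{theorem}

Thus the slow regime ends when the sampling noise $G/\sqrt n$ falls below the scale of the tilt.

Finally, we identify the exact limit. A Lipschitz loss is extended to $\R^d$ by $x\mapsto\min_{w\in\W}\{\ell(w)+L\|x-w\|\}$, where $L=L(\ell)$ is its Lipschitz constant. For a subspace $V$, we say that $f$ has \emph{$V$-gradient} $g\in V$ at $w$ if $f(w+u)=f(w)+g^\top u+o(\|u\|)$ for $u\in V$.

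\begin{theorem}\label{thm:clt}
Suppose that the losses are Lipschitz with $\E L^2<\infty$. For Lebesgue-almost every $\sigma$ the following holds.
\begin{enumerate}
\item[(a)] $F_\sigma$ has a unique minimizer $\ws$, and $\Phi$ has a Hessian $H\succeq0$ at $\sigma$ in the sense of Alexandrov. Let $V$ be the range of $H$. Almost every $\ell\sim\cP_\sigma$ has a $V$-gradient $g(\ell)$ at $\ws$, and $\E g=0$.
\item[(b)] For a sample $\ell_1,\dots,\ell_n$ from $\cP_\sigma$, let $\xi_n=n^{-1/2}\sum_i g(\ell_i)$. Then
\[
\sqrt n\,(\hat w_n-\ws)=-H\xi_n+o_P(1),\qquad n\,\Delta_\sigma(\hat w_n)=\tfrac12\,\xi_n^\top H\xi_n+o_P(1).
\]
In particular $\sqrt n(\hat w_n-\ws)$ converges in law to $N(0,H\Sigma H)$, where $\Sigma=\E gg^\top$.
\item[(c)] ERM is asymptotically efficient: $-Hg$ is the efficient influence function of the minimizer in the nonparametric model at $\cP_\sigma$.
\end{enumerate}
Moreover, $\E\tr H\le\omega(\W)/s$ when $\sigma\sim N(0,s^2I)$.
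\end{theorem}

For a smooth risk with a nondegenerate interior minimizer, $H$ is the inverse Hessian of $F$, and (b) is the classical sandwich formula. In general $H$ may be singular. The theorem applies, for instance, to ReLU networks with bounded inputs and a Lipschitz loss, under any compact constraint on the weights. We also deduce the following result, in which only the data distribution is perturbed.

\begin{corollary}[informal]
For almost every distribution on a Euclidean ball, empirical $k$-means has expected excess distortion $O(1/n)$.
\end{corollary}

The precise statement appears in Section \ref{sec:implications}.

\subsection{Related Work}
\paragraph{Fast rates.}
Local complexity theory derives fast rates from bounds on the sublevel sets of the risk \cite{BM,Kol}, and we use this theory as it stands. The required bounds have been obtained from Bernstein and central conditions \cite{vE} or from error bounds \cite{Liu}. Other analyses assume strict saddles \cite{GS} or a strongly Morse risk \cite{MBM}. For the square loss, Mendelson \cite{Men} obtains fast rates over non-convex classes when the target stays away from those with several best approximations. Our contribution is to prove a sharp sublevel-set bound for a random tilt of an arbitrary risk.

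\paragraph{Asymptotic normality.}
The classical theory requires a second-order expansion of the risk \cite{Huber,vdV}. It extends to smooth constraints \cite{Sha,DR}, and to non-smooth problems with an active manifold \cite{DDJ}. Active manifolds exist for almost every tilt of a semi-algebraic function \cite{DIL}. These last two works are the closest to Theorem \ref{thm:clt}. We know of no earlier generic limit theorem for arbitrary Lipschitz losses.

\paragraph{Random linear perturbations.}
Agarwal, Gonen and Hazan \cite{AGH} showed that a random linear term stabilizes the minimizer of a non-convex function, and Suggala and Netrapalli \cite{SN} sharpened the estimate. Since stability implies generalization \cite{SSSS}, the estimate of \cite{SN} already gives a $\mathrm{poly}(d)/(sn)$ bound for Lipschitz losses, for each fixed $n$ and on average over an exponentially distributed tilt. We regard that bound as known. Our proof uses a device from \cite{AGH}: a one-sided inequality, combined with invariance properties of the noise, bounds an expected absolute change. Isolation lemmas bound the gap between the two best solutions of a discrete problem \cite{BV}. Block et al.\ \cite{BDGR,BBDSW} bound the diameter of a single sublevel set of a Gaussian process with arbitrary mean. Our main lemma bounds the Gaussian width of all sublevel sets simultaneously.

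\paragraph{Smoothed learning.}
In smoothed online learning \cite{HRS,BDGR}, the perturbation brings an adversarial problem down to the difficulty of an i.i.d.\ one. We start from an i.i.d.\ problem and improve its rate.

\paragraph{Vector quantization.}
The minimax rate of $k$-means is $1/\sqrt n$ \cite{BLL}. Rates of $(\log n)/n$ or $1/n$ are known for finitely supported sources, under Pollard's conditions, and under margin conditions \cite{Pol,AGG,Lev}. We place no condition on the bounded source that is being perturbed.

\subsection{Overview and Techniques}
\subsubsection{Why do the usual arguments fall short?}
Alexandrov's theorem implies that for almost every tilt the risk grows quadratically away from its minimizer, but it gives no bound on the growth constant. Even the best general bound on this constant, combined with a covering argument, loses a factor of $d$. Stability arguments control an average over $\sigma$, so the set of bad tilts may change with $n$.

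For the limit theorem, one might hope to show that local smoothness holds generically. This is false. Let $A\subseteq(0,1)$ be a compact nowhere dense set of positive measure, and let $F(w)=w^2/2+\dist(w,A)$ on $[0,1]$. For each $\sigma\in A$ the minimizer is $\sigma$ itself. It therefore moves with the tilt, although $F$ has kinks in each of its neighborhoods.

\subsubsection{Working in the space of tilts}
While $F$ is arbitrary, $\Phi$ is convex. If a sublevel set of $F_\sigma$ is wide, then adding a little noise to $\sigma$ increases $\Phi$ substantially on average. We add the noise through the Ornstein--Uhlenbeck semigroup, which preserves the law of $\sigma$, so the increase has mean zero. Its negative part is small, and hence so is its positive part. The increase over a long time is a sum of increases over short times. The maximal ergodic inequality therefore controls all scales at once, with no loss in the dimension. Stein and Str\"omberg \cite{SS} used this inequality for a similar purpose in their study of maximal functions.

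For the limit theorem, we observe that the minimizer is an almost everywhere differentiable function of the tilt. The same is true of the value of any Lipschitz loss at the minimizer. Consequently the loss is differentiable along the directions in which the minimizer can move, and we show that no other directions matter.

\section{Preliminaries}
\subsection{Localization}
We use Talagrand's comparison theorem in the following form.

\begin{lemma}[{\cite[Theorems 8.5.5 and 8.6.1]{Ver}}]\label{lem:tal}
There is an absolute constant $K\ge1$ such that every continuous $\tau$-sub-Gaussian process $X$ on a compact set $A\subseteq\R^d$ satisfies
\[
\Pr\Big[\sup_{u,w\in A}\big(X(u)-X(w)\big)>Kx\tau\,\omega(A)\Big]\le2e^{-x^2}\qquad\text{for all }x>0 .
\]
\end{lemma}

The usual statement has $\omega(A)+x\diam(A)$ in place of $x\,\omega(A)$. It implies ours because $\diam(A)\le\sqrt{2\pi}\,\omega(A)$ and the claim is trivial for $x<1/2$. The next lemma is the standard localization step.

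\begin{lemma}\label{lem:shell}
Consider a $G$-sub-Gaussian problem with risk $F_\sigma$, and let $\tau=G/\sqrt n$. For every $r>0$,
\[
\Pr\big[r/2<\Delta_\sigma(\hat w_n)\le r\big]\le2e^{-x_r^2},\qquad\text{where}\quad x_r=\frac{r}{2K\tau\,\omega(\W_\sigma(r))}\in(0,\infty].
\]
\end{lemma}
\begin{proof}
The process $X=\frac1n\sum_i\ell_i-F_\sigma$ is $\tau$-sub-Gaussian. Let $\ws$ minimize $F_\sigma$. On the event in question both $\ws$ and $\hat w_n$ lie in $\W_\sigma(r)$, and the optimality of $\hat w_n$ gives $X(\ws)-X(\hat w_n)\ge\Delta_\sigma(\hat w_n)>r/2$. If the width is zero, then $\W_\sigma(r)$ is a single point and the event is empty. Otherwise apply Lemma \ref{lem:tal}.
\end{proof}

\subsection{The Ornstein--Uhlenbeck semigroup}
Let $\gamma=N(0,I)$ and $a_t=\sqrt{1-e^{-2t}}$. The operators
\[
T_tf(\sigma)=\E f(e^{-t}\sigma+a_tZ),\qquad t\ge0,
\]
are positive, fix constants, preserve integrals with respect to $\gamma$, and satisfy $T_tT_{t'}=T_{t+t'}$. The next lemma therefore applies to each of them.

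\begin{lemma}[Hopf's maximal inequality, {\cite[Chapter 1]{Kre}}]\label{lem:hopf}
Let $T$ be a positive linear contraction on $L^1(\gamma)$ with $T1=1$. For every nonnegative $f\in L^1(\gamma)$ and every $\lambda>0$,
\[
\gamma\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}T^jf>\lambda\Big)\le\frac1\lambda\int f\,d\gamma .
\]
\end{lemma}

\subsection{Differentiability almost everywhere}
Let $y(\sigma)$ be the lexicographically first minimizer of $F_\sigma$. Every minimizer of $F_\sigma$ is a subgradient of $\Phi$ at $\sigma$. Hence the minimizer is unique wherever $\Phi$ is differentiable, and Alexandrov's theorem takes the following form.

\begin{lemma}[Alexandrov, {\cite[Theorem 14.25]{Vil}}]\label{lem:alex}
For almost every $\sigma$, the function $\Phi$ is differentiable at $\sigma$ and there is a symmetric matrix $H=H(\sigma)\succeq0$ such that, as $v\to0$,
\[
y(\sigma+v)=y(\sigma)+Hv+o(\|v\|),\qquad \Phi(\sigma+v)=\Phi(\sigma)+v^\top y(\sigma)+\tfrac12v^\top Hv+o(\|v\|^2).
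\]
\end{lemma}

We call such a $\sigma$ an \emph{Alexandrov point}.

\begin{lemma}[Stepanov, {\cite[3.1.9]{Fed}}]\label{lem:step}
A function $f:\R^d\to\R$ is differentiable at almost every point $\sigma$ at which $\limsup_{v\to0}|f(\sigma+v)-f(\sigma)|/\|v\|$ is finite.
\end{lemma}

\section{Fast Rates under a Random Tilt}
In this section we prove Theorem \ref{thm:main}. The proof of Theorem \ref{thm:minimax} is deferred to the appendix. The quantity to be controlled is the \emph{flatness} of the tilted risk,
\[
\Lambda(\sigma)=\sup_{r>0}\frac{\omega(\W_\sigma(r))^2}{r}.
\]
We assume $\omega(\W)>0$, since otherwise $\W$ is a single point.

\subsection{Reduction to unit scale}\label{sec:reduction}
When bounding the flatness we may make two normalizations.
\begin{enumerate}
\item We may assume $0\in\W$. Translating $\W$ together with $F$ translates the sublevel sets and preserves their widths. The support function $h(\sigma)=\max_{w\in\W}\sigma^\top w$ is then nonnegative.
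\item We may assume $s=1$. Dividing both $F$ and $\sigma$ by $s$ multiplies the flatness by $s$.
\end{enumerate}

\subsection{Main Lemma}
\begin{lemma}\label{lem:key}
For every continuous $F$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\sigma\sim N(0,s^2I)$,
\[
\Lambda(\sigma)\le\frac{16\,\omega(\W)}{\delta s}.
\]
In particular, $\Lambda(\sigma)$ is finite for Lebesgue-almost every $\sigma$.
\end{lemma}

A two-point set $\{w,\ws\}$ has width $\|w-\ws\|/\sqrt{2\pi}$. The lemma therefore includes the quadratic growth bound $\Delta_\sigma(w)\ge\|w-\ws\|^2/(2\pi\Lambda(\sigma))$. It is stronger than this bound, because it also limits the number of directions in which the growth can be so slow.

\begin{proof}\textbf{(of Theorem \ref{thm:main})}
Fix $\sigma$ with $\Lambda(\sigma)<\infty$, and let $b=4K^2G^2\Lambda(\sigma)/n$. In Lemma \ref{lem:shell} we have $x_r^2\ge r/b$. Summing over $r=2^jbx$ for $j\ge1$, we obtain for every $x\ge1$
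\begin{equation}\label{eq:instance}
\Pr\left[\Delta_\sigma(\hat w_n)>\frac{4K^2G^2\Lambda(\sigma)}{n}\,x\right]\le\sum_{j\ge1}2e^{-2^jx}\le\frac{2e^{-2x}}{1-e^{-2x}}\le e^{-x}.
\end{equation}
The flatness depends only on $F$ and $\sigma$, so Lemma \ref{lem:key} completes the proof with $C=64K^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
We work under the normalizations of Section \ref{sec:reduction} and abbreviate $\omega=\omega(\W)=\int h\,d\gamma$. We first relate the width of a sublevel set to the growth of $\Phi$ along the semigroup.

\begin{lemma}\label{lem:growth}
For all $\sigma\in\R^d$, $t>0$ and $r\ge0$,
\[
T_t\Phi(\sigma)-\Phi(\sigma)\ \ge\ a_t\,\omega(\W_\sigma(r))-r-t\,h(\sigma).
\]
\end{lemma}
\begin{proof}
Let $w\in\W_\sigma(r)$. Then $\sigma^\top w-F(w)\ge\Phi(\sigma)-r$, and $(1-e^{-t})\sigma^\top w\le t\,h(\sigma)$ because $h\ge0$. Hence
\[
\Phi(e^{-t}\sigma+a_tZ)\ge\sigma^\top w-F(w)-(1-e^{-t})\sigma^\top w+a_tZ^\top w\ge\Phi(\sigma)-r-t\,h(\sigma)+a_tZ^\top w .
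\]
Maximize over $w\in\W_\sigma(r)$ and take the expectation over $Z$.
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:key})}
For $\epsilon>0$ define
\[
f_\epsilon=\frac{T_\epsilon\Phi-\Phi}{\epsilon}+h .
\]
Lemma \ref{lem:growth} with $r=0$ shows that $f_\epsilon\ge0$. Since $T_\epsilon$ preserves integrals, $\int f_\epsilon\,d\gamma=\omega$ for every $\epsilon$. Telescoping and using $h\ge0$, we have for every $k\ge1$
\[
\frac{T_{k\epsilon}\Phi-\Phi}{k\epsilon}=\frac1k\sum_{j=0}^{k-1}T_\epsilon^j(f_\epsilon-h)\le\frac1k\sum_{j=0}^{k-1}T_\epsilon^jf_\epsilon .
\]
Let $\lambda=2\omega/\delta$, and let $E_m$ be the event that $T_t\Phi(\sigma)-\Phi(\sigma)>\lambda t$ for some positive multiple $t$ of $2^{-m}$. Lemma \ref{lem:hopf} gives $\gamma(E_m)\le\omega/\lambda=\delta/2$. The events $E_m$ increase with $m$, so their union also has probability at most $\delta/2$. By Markov's inequality $\gamma(h>\lambda)\le\delta/2$. Since $t\mapsto T_t\Phi(\sigma)$ is continuous, with probability at least $1-\delta$ we have
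\[
h(\sigma)\le\lambda\qquad\text{and}\qquad T_t\Phi(\sigma)-\Phi(\sigma)\le\lambda t\quad\text{for all }t>0 .
\]
Fix such a $\sigma$. By Lemma \ref{lem:growth},
\[
a_t\,\omega(\W_\sigma(r))\le r+2\lambda t\qquad\text{for all }r,t>0 .
\]
If $r\le\lambda$, take $t=r/(2\lambda)\le1/2$. Then $a_t^2\ge2t-2t^2\ge t$, and so $\omega(\W_\sigma(r))^2\le4r^2/t=8\lambda r$. If $r>\lambda$, then $\omega(\W_\sigma(r))^2\le\omega^2\le\lambda^2\le\lambda r$. Thus $\Lambda(\sigma)\le8\lambda=16\omega/\delta$.

The last claim follows by letting $\delta\to0$, since $\gamma$ and Lebesgue measure have the same null sets.
\end{proof}

\section{Asymptotic Normality}
In this section we prove Theorem \ref{thm:clt}. At an Alexandrov point $\sigma$ we write $\ws=y(\sigma)$, and $V$ denotes the range of $H(\sigma)$.

\subsection{Main Lemmas}
The first lemma supplies the gradients, and the second takes the place of the implicit function theorem.

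\begin{lemma}\label{lem:grad}
Let $f:\R^d\to\R$ be Lipschitz. For almost every $\sigma$, the map $v\mapsto f(\ws+Hv)$ is differentiable at $0$. For such $\sigma$, the function $f$ has a $V$-gradient at $\ws$.
\end{lemma}

\begin{lemma}\label{lem:implicit}
Let $\sigma$ be an Alexandrov point and let $t_n\downarrow0$. Let $f_n$ be random continuous functions on $\R^d$, let $w_n$ minimize $F_\sigma+t_nf_n$ over $\W$, and set
\[
Y_n(u)=\frac{f_n(\ws+t_nu)-f_n(\ws)}{t_n}.
\]
Suppose that there are a constant $c_1$ and random vectors $\xi_n\in V$ with $\xi_n=O_P(1)$ such that
\begin{enumerate}
\item[(i)] $\E\sup_{\|u\|\le R}|Y_n(u)|\le c_1R$ for all $n$ and $R>0$;
\item[(ii)] $Y_n(u_n)=\xi_n^\top u_n+o_P(1)$ for every random sequence $u_n=O_P(1)$ with $\dist(u_n,V)=o_P(1)$.
\end{enumerate}
Then $(w_n-\ws)/t_n=-H\xi_n+o_P(1)$ and $\Delta_\sigma(w_n)/t_n^2=\frac12\xi_n^\top H\xi_n+o_P(1)$.
\end{lemma}

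\begin{proof}\textbf{(of Theorem \ref{thm:clt})}
\emph{Part (a).} Extend the losses to $\R^d$, and extend $F$ as their mean. The quantity $\ell(y(\sigma)+H(\sigma)v)$ is measurable in $(\sigma,\ell)$ and continuous in $v$. Its differentiability at $v=0$ is therefore a measurable condition on $(\sigma,\ell)$. By Lemma \ref{lem:grad} and Fubini's theorem, almost every $\sigma$ is an Alexandrov point at which almost every loss has a $V$-gradient at $\ws$. Tilting a loss preserves this property.

Fix such a $\sigma$. From now on $\ell$ denotes a tilted loss and $L$ its Lipschitz constant, which is still square integrable. Since $\|g\|\le L$, dominated convergence shows that $F_\sigma$ has $V$-gradient $\E g$ at $\ws$. As $F_\sigma$ is Lipschitz and $y(\sigma+v)\in\W$, Lemma \ref{lem:alex} gives
\[
F_\sigma(\ws+Hv)=F_\sigma(y(\sigma+v))+o(\|v\|)\ge F_\sigma(\ws)+o(\|v\|).
\]
Hence $(\E g)^\top Hv\ge0$ for all $v$. Since $\E g\in V$, it follows that $\E g=0$.

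\emph{Part (b).} We apply Lemma \ref{lem:implicit} with $t_n=n^{-1/2}$ and $f_n=n^{-1/2}\sum_i(\ell_i-F_\sigma)$. Then
\[
Y_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_{n,i}(u)-\E\psi_{n,i}(u)\big),\qquad\psi_{n,i}(u)=\sqrt n\,\big(\ell_i(\ws+u/\sqrt n)-\ell_i(\ws)\big).
\]
Each $\psi_{n,i}$ is $L_i$-Lipschitz. After symmetrization, the process is conditionally $(\frac1n\sum_iL_i^2)^{1/2}$-sub-Gaussian. Dudley's bound \cite[Lemma 2.3.1 and Corollary 2.2.8]{vdVW} thus gives, for $0<\epsilon\le R$ and all $n$,
\begin{equation}\label{eq:modulus}
\E\sup_{\substack{\|u\|,\|u'\|\le R\\ \|u-u'\|\le\epsilon}}|Y_n(u)-Y_n(u')|\le C\,(\E L^2)^{1/2}\,\epsilon\sqrt{d\log(3R/\epsilon)} .
\end{equation}
Taking $\epsilon=R$ and $u'=0$ proves (i).

For a fixed $u\in V$, the variable $Y_n(u)-\xi_n^\top u$ is centered. Its variance is at most $\E(\psi_{n,1}(u)-g(\ell_1)^\top u)^2$, which tends to zero by dominated convergence. Let $N$ be a finite $\epsilon/2$-net of the ball of radius $R$ in $V$. If $\|u_n\|\le R$ and $\dist(u_n,V)\le\epsilon/2$, then $u_n$ is within $\epsilon$ of $N$. In that case $|Y_n(u_n)-\xi_n^\top u_n|$ is at most the supremum in \eqref{eq:modulus} plus
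\[
\epsilon\|\xi_n\|+\max_{u\in N}|Y_n(u)-\xi_n^\top u| .
\]
Letting $n\to\infty$, then $\epsilon\to0$, then $R\to\infty$ proves (ii). Lemma \ref{lem:implicit} and the central limit theorem for $\xi_n$ now give (b).

\emph{Part (c).} Let $q(\ell)$ be a bounded score with mean zero. For small $|t|$, the problem $(1+tq)\cP_\sigma$ has risk $F_\sigma+tf$, where $f=\E[q\ell]$. The function $f$ is Lipschitz and has $V$-gradient $\E[qg]$ at $\ws$. Lemma \ref{lem:implicit} applies to the deterministic choices $f_n=\pm f$. It shows that every minimizer of $F_\sigma+tf$ equals
\[
\ws+t\,\E[q\cdot(-Hg)]+o(t).
\]
Bounded scores are dense among the centered square-integrable functions, so $-Hg$ is the efficient influence function. By (b), ERM is asymptotically linear with this influence function, and it is therefore efficient \cite[Section 25.3]{vdV}.

\emph{The trace bound.} For $\eta>0$ let $J_\sigma(\eta)=\E_Z\Phi(\sigma+\eta Z)-\Phi(\sigma)$. We have $\Phi(u+v)\le\Phi(u)+\max_{w\in\W}v^\top w$ for all $u,v$. Hence, for $\sigma\sim N(0,s^2I)$,
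\begin{equation}\label{eq:J}
\E_\sigma J_\sigma(\eta)=\E\Phi\big(\sqrt{s^2+\eta^2}\,Z\big)-\E\Phi(sZ)\le\big(\sqrt{s^2+\eta^2}-s\big)\,\omega(\W)\le\min\Big\{\eta,\frac{\eta^2}{2s}\Big\}\,\omega(\W).
\end{equation}
The variable $\eta^{-2}\big(\Phi(\sigma+\eta Z)-\Phi(\sigma)-\eta Z^\top y(\sigma)\big)$ is nonnegative and has mean $\eta^{-2}\E_\sigma J_\sigma(\eta)$. It tends to $\frac12Z^\top HZ$ almost surely as $\eta\to0$. Fatou's lemma gives $\E\tr H\le\omega(\W)/s$.
\end{proof}

Although $H$ is defined through $\Phi$, the limit law can be estimated without computing it. The following corollary is proved in the appendix.

\begin{corollary}\label{cor:boot}
In the setting of Theorem \ref{thm:clt}, the following holds for almost every $\sigma$. Let $\tilde w_n$ minimize $\sum_ie_i\ell_i$ over $\W$, where the $e_i$ are independent standard exponential weights. Then the conditional law of $\sqrt n(\tilde w_n-\hat w_n)$ given the sample converges weakly, in probability, to $N(0,H\Sigma H)$. If $L$ is bounded, then also $n\,\E\Delta_\sigma(\hat w_n)\to\frac12\tr(H\Sigma)$.
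\end{corollary}

\subsection{Proofs of Lemmas \ref{lem:grad} and \ref{lem:implicit}}
\begin{proof}\textbf{(of Lemma \ref{lem:grad})}
At an Alexandrov point, $|f(y(\sigma+v))-f(y(\sigma))|=O(\|v\|)$. By Lemma \ref{lem:step}, $f\circ y$ is differentiable at almost every Alexandrov point. At such a point, since $f$ is Lipschitz,
\[
f(\ws+Hv)=f(y(\sigma+v))+o(\|v\|)=f(\ws)+\nabla(f\circ y)(\sigma)^\top v+o(\|v\|).
\]
For the second claim, substitute $v=H^+u$ with $u\in V$, where $H^+$ is the pseudo-inverse.
\end{proof}

\begin{proof}\textbf{(of Lemma \ref{lem:implicit})}
Write $u_n=(w_n-\ws)/t_n$ and $D_n=\Delta_\sigma(w_n)/t_n^2$. The optimality of $w_n$ says that
\begin{equation}\label{eq:opt}
D_n+Y_n(u_n)\le\frac{\Delta_\sigma(w)}{t_n^2}+Y_n\Big(\frac{w-\ws}{t_n}\Big)\qquad\text{for all }w\in\W .
\end{equation}
Our only information about the risk comes from the identity
\begin{equation}\label{eq:B}
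B(v):=\Phi(\sigma+v)-\Phi(\sigma)-v^\top\ws=\max_{w\in\W}\{v^\top(w-\ws)-\Delta_\sigma(w)\},
\end{equation}
in which the maximum is attained at $y(\sigma+v)$.

We first show that $u_n$ is bounded in probability. We have $B(v)=\frac12v^\top Hv+o(\|v\|^2)$ and $B(v)\le\diam(\W)\|v\|$. Hence $B(v)\le c_2\|v\|^2$ for some $c_2>0$ and all $v$. Choosing $v=(w-\ws)/(2c_2)$ in \eqref{eq:B} gives $\Delta_\sigma(w)\ge\|w-\ws\|^2/(4c_2)$. Together with \eqref{eq:opt} at $w=\ws$, this yields
\[
\frac{\|u_n\|^2}{4c_2}\le D_n\le-Y_n(u_n).
\]
By (i) and Markov's inequality, $\Pr[R<\|u_n\|\le2R]\le8c_1c_2/R$. Summing over dyadic shells shows that $u_n=O_P(1)$. Then (i) also gives $D_n=O_P(1)$.

Next we show that $u_n$ approaches $V$. For any random $v_n=O_P(1)$, using \eqref{eq:B} at $t_nv_n$ gives
\begin{equation}\label{eq:lower}
D_n\ge v_n^\top u_n-\tfrac12v_n^\top Hv_n-o_P(1).
\end{equation}
Let $u_n^\perp$ be the projection of $u_n$ onto $V^\perp=\ker H$. For a constant $M$, the choice $v_n=Mu_n^\perp$ gives $M\|u_n^\perp\|^2\le D_n+o_P(1)$. Since $D_n=O_P(1)$ and $M$ is arbitrary, $u_n^\perp=o_P(1)$. Thus (ii) applies to $u_n$.

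We now compare $w_n$ with the feasible point $w_n'=y(\sigma-t_n\xi_n)$. By Lemma \ref{lem:alex}, $u_n'=(w_n'-\ws)/t_n=-H\xi_n+o_P(1)$, so (ii) applies to $u_n'$ as well. Since $w_n'$ attains the maximum in \eqref{eq:B} for $v=-t_n\xi_n$,
\[
\frac{\Delta_\sigma(w_n')}{t_n^2}+\xi_n^\top u_n'=-\frac{B(-t_n\xi_n)}{t_n^2}=-\tfrac12\xi_n^\top H\xi_n+o_P(1).
\]
Therefore \eqref{eq:opt} at $w=w_n'$ gives
\begin{equation}\label{eq:upper}
D_n+\xi_n^\top u_n\le-\tfrac12\xi_n^\top H\xi_n+o_P(1).
\end{equation}
Take $v_n=H^+u_n$, so that $Hv_n=u_n-u_n^\perp$. Then \eqref{eq:lower} reads $D_n\ge\frac12v_n^\top Hv_n-o_P(1)$. Also $\xi_n^\top u_n=\xi_n^\top Hv_n$, because $\xi_n\in V$. Substituting in \eqref{eq:upper}, we obtain
\[
\tfrac12(v_n+\xi_n)^\top H(v_n+\xi_n)\le o_P(1).
\]
Hence $u_n=Hv_n+o_P(1)=-H\xi_n+o_P(1)$. Finally, \eqref{eq:upper} bounds $D_n$ from above by $\frac12\xi_n^\top H\xi_n+o_P(1)$, and \eqref{eq:lower} with $v_n=-\xi_n$ gives the matching lower bound.
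\end{proof}

\section{Implications to Perturbed Data}\label{sec:implications}
In Theorem \ref{thm:main} the sampling noise may depend on the tilt. This lets us keep the loss fixed and perturb only the distribution of the examples.

Let $\ell(c,z)$ be a bounded measurable loss, where $c$ ranges over a class $\C$. Given distributions $Q_1,\dots,Q_m$ over examples, let $\phi(c)=\big(\int\ell(c,z)\,dQ_j(z)\big)_{j\le m}$. We say that $Q_1,\dots,Q_m$ \emph{probe} $\C$ if $\phi(\C)$ is compact and, for some $L<\infty$,
\[
|\ell(c,z)-\ell(c',z)|\le L\,\|\phi(c)-\phi(c')\|\qquad\text{for all }c,c'\in\C\text{ and all }z .
\]

\begin{corollary}\label{cor:probe}
Suppose that $Q_1,\dots,Q_m$ probe $\C$, and let $P$ be any finite measure over examples. For almost every $\theta\in(0,\infty)^m$, ERM over $\C$ has expected excess risk $O(1/n)$ under the distribution proportional to $P+\sum_j\theta_jQ_j$.
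\end{corollary}
\begin{proof}
Each $\ell(\cdot,z)$ is a well-defined $L$-Lipschitz function of $w=\phi(c)$ on $\W=\phi(\C)$. Let $F$ be its integral with respect to $P$, and let $M$ be the total mass of $P+\sum_j\theta_jQ_j$. Under the normalized mixture, the loss $M\ell$ is $ML$-Lipschitz and has risk $F(w)+\theta^\top w=F_{-\theta}(w)$. By Lemma \ref{lem:key}, $\Lambda(-\theta)$ is finite for almost every $\theta$. Integrating \eqref{eq:instance} gives the claim.
\end{proof}

\subsection{Implication to $k$-means}
Let $\mathbb B$ be the closed unit ball of $\R^p$. A codebook $c=(c_1,\dots,c_k)\in\mathbb B^k$ incurs the loss $\ell(c,z)=\min_i\|z-c_i\|^2$ on a point $z\in\mathbb B$. Fix distributions $Q_1,Q_2,\dots$ on $\mathbb B$ such that every point mass on $\mathbb B$ is a weak limit of a subsequence. The uniform distributions on the rational balls inside $\mathbb B$ are an example. Let $\theta_1,\theta_2,\dots$ be independent positive random variables that have densities and an almost surely finite sum.

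\begin{theorem}\label{thm:kmeans}
Let $P$ be any distribution on $\mathbb B$ and let $k\ge2$. Almost surely over $\theta$, empirical $k$-means has expected excess distortion $O(1/n)$ for the source
\[
P_\theta=\frac{P+\sum_j\theta_jQ_j}{1+\sum_j\theta_j}.
\]
\end{theorem}

The implied constant depends on $P_\theta$ and $k$. If $\theta_j$ is uniform on $(0,\epsilon2^{-j})$, then $P_\theta$ is within $\epsilon$ of $P$ in total variation. A single law for the perturbation works for every $P$. This is the sense of ``almost every'' used in the theory of prevalence \cite{HSY}. The appendix contains the proof, which shows that finitely many $Q_j$ probe the codebooks with separated centers.

\section{Discussion}
We have shown that the slow rate of non-convex learning disappears under a small random tilt. Beyond $n\approx G^2/s^2$ samples the rate is $1/n$, and the classical limit theory holds even where its classical assumptions fail. As usual in smoothed analysis, the guarantees concern the perturbed problem. Transferring them to the original problem adds up to $s\,\omega(\W)$ to the expected excess risk, in agreement with the worst-case rate. They also concern global minimizers, and say nothing about the cost of finding them.

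Two questions remain. Theorem \ref{thm:clt} gives no rate of convergence to the Gaussian limit, and it would be useful to know what minimal structure provides one. The zero-one loss is not covered by our assumptions, and its smoothed rates are still to be determined.

\begin{thebibliography}{99}
\bibitem{AGH} N.~Agarwal, A.~Gonen, and E.~Hazan. Learning in non-convex games with an optimization oracle. In \emph{COLT}, 2019.
\bibitem{AGG} A.~Antos, L.~Gy\"orfi, and A.~Gy\"orgy. Individual convergence rates in empirical vector quantizer design. \emph{IEEE Transactions on Information Theory}, 51(11), 2005.
\bibitem{BLL} P.~L. Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.
\bibitem{BM} P.~L. Bartlett and S.~Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.
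\bibitem{BV} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.
\bibitem{BBDSW} A.~Block, M.~Bun, R.~Desai, A.~Shetty, and S.~Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
\bibitem{BDGR} A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Annals of Statistics}, 52(4), 2024.
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM Journal on Optimization}, 26(1), 2016.
\bibitem{DR} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49(1), 2021.
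\bibitem{Fed} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{GS} A.~Gonen and S.~Shalev-Shwartz. Fast rates for empirical risk minimization of strict saddle problems. In \emph{COLT}, 2017.
\bibitem{HRS} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis of online and differentially private learning. In \emph{NeurIPS}, 2020.
\bibitem{Huber} P.~J. Huber. The behavior of maximum likelihood estimates under nonstandard conditions. In \emph{Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1967.
\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27(2), 1992.
\bibitem{Kol} V.~Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Annals of Statistics}, 34(6), 2006.
\bibitem{Kre} U.~Krengel. \emph{Ergodic Theorems}. De Gruyter, 1985.
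\bibitem{LBW} W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.
\bibitem{Lev} C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Annals of Statistics}, 43(2), 2015.
\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{Liu} M.~Liu, X.~Zhang, L.~Zhang, R.~Jin, and T.~Yang. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. In \emph{NeurIPS}, 2018.
\bibitem{MBM} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46(6A), 2018.
\bibitem{Men} S.~Mendelson. Obtaining fast error rates in nonconvex situations. \emph{Journal of Complexity}, 24(3), 2008.
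\bibitem{Pol} D.~Pollard. A central limit theorem for $k$-means clustering. \emph{Annals of Probability}, 10(4), 1982.
\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem{Sha} A.~Shapiro. Asymptotic properties of statistical estimators in stochastic programming. \emph{Annals of Statistics}, 17(2), 1989.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.
\bibitem{SS} E.~M. Stein and J.-O. Str\"omberg. Behavior of maximal functions in $\R^n$ for large $n$. \emph{Arkiv f\"or Matematik}, 21, 1983.
\bibitem{SN} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: following the perturbed leader is optimal. In \emph{ALT}, 2020.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
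\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{vE} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\newpage
\appendix
\section{Omitted Proofs}

\begin{proof}\textbf{(of Theorem \ref{thm:minimax}: upper bound)}
Let $\tau=G/\sqrt n$. The function $J_\sigma$ in \eqref{eq:J} is an offset complexity in the sense of \cite{LRS}. Indeed, for every $r\ge0$,
\[
J_\sigma(\eta)=\E\max_{w\in\W}\{\eta Z^\top w-\Delta_\sigma(w)\}\ge\eta\,\omega(\W_\sigma(r))-r .
\]
Fix $\sigma$. By Lemma \ref{lem:shell}, the expected excess risk of ERM is at most $\sum_r2re^{-x_r^2}$, where $r$ ranges over the integer powers of two. Terms with $x_r=\infty$ vanish.

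Group the other terms by the integer $j\ge1$ for which $x_r\in(j-1,j]$, and let $\eta_j=4Kj\tau$. For $r$ in group $j$ we have $\eta_j\,\omega(\W_\sigma(r))=2rj/x_r\ge2r$, and so $r\le J_\sigma(\eta_j)$. The values of $r$ in this group therefore sum to at most $2J_\sigma(\eta_j)$. Averaging over $\sigma$ and using \eqref{eq:J}, we get
\[
\E\Delta_\sigma(\hat w_n)\le4\sum_{j\ge1}e^{-(j-1)^2}\,\E_\sigma J_\sigma(\eta_j)\le32K^2\,\omega(\W)\min\Big\{\tau,\frac{\tau^2}s\Big\}\sum_{j\ge1}j^2e^{-(j-1)^2}.\qedhere
\]
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:minimax}: lower bound)}
For $\mu\in\R^d$, consider the loss $\ell(w)=-z^\top w$ with $z\sim N(\mu,G^2I)$. This problem is $G$-sub-Gaussian, and its tilted risk is $-(\mu+\sigma)^\top w$. Draw $\mu\sim N(0,\tau^2I)$ independently of $\sigma$, where $\tau=G/\sqrt n$. Reveal $\sigma$ and $z_1,\dots,z_n$ to the learner.

The posterior mean of $\mu$ is $\bar\mu=\frac1{2n}\sum_iz_i$. It has law $N(0,\frac12\tau^2I)$ and is independent of $\sigma$. Let $h$ be the support function of $\W$. Every learner satisfies
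\[
\E(\mu+\sigma)^\top\hat w=\E(\bar\mu+\sigma)^\top\hat w\le\E h(\bar\mu+\sigma).
\]
Its average excess risk is therefore at least
\[
\E h(\mu+\sigma)-\E h(\bar\mu+\sigma)=\omega(\W)\Big(\sqrt{s^2+\tau^2}-\sqrt{s^2+\tau^2/2}\Big)\ge\frac{\omega(\W)\,\tau^2}{4\sqrt{s^2+\tau^2}}\ge\frac{\omega(\W)}{6}\min\Big\{\tau,\frac{\tau^2}s\Big\}.
\]
The supremum over $\mu$ is at least this average.
\end{proof}

\begin{proof}\textbf{(necessity of the factor $1/\delta$ in Theorem \ref{thm:main})}
Let $\W=\{0,1\}\subseteq\R$, $\ell(w)=-GZw$ and $s\le G$. ERM picks the wrong point with probability $\Pr[Z>|\sigma|\sqrt n/G]$, and then pays $|\sigma|$. With probability at least $\delta/3$ we have $0<|\sigma|\le\delta s$. In this case $n=\lfloor G^2/\sigma^2\rfloor$ is at least $G^2/(2\sigma^2)$, and
\[
n\,\E\Delta_\sigma(\hat w_n)\ge\frac{G^2}{2|\sigma|}\Pr[Z>1]\ge\frac{G^2}{13\,\delta s}.\qedhere
\]
\end{proof}

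\begin{proof}\textbf{(of Corollary \ref{cor:boot})}
Fix $\sigma$ as in the proof of Theorem \ref{thm:clt}. The weighted loss $e\ell$ has mean $F_\sigma$, a square-integrable Lipschitz constant, and $V$-gradient $e\,g(\ell)$ at $\ws$. The proof of part (b) uses nothing else, so it applies to $\tilde w_n$. Subtracting the two expansions gives
\[
\sqrt n(\tilde w_n-\hat w_n)=-H\,\frac1{\sqrt n}\sum_{i=1}^n(e_i-1)\,g(\ell_i)+o_P(1).
\]
The first claim follows from the conditional multiplier central limit theorem \cite[Lemma 2.9.5]{vdVW}.

For the second claim, assume also that $\Lambda(\sigma)<\infty$. If $L$ is bounded, then \eqref{eq:instance} shows that the variables $n\Delta_\sigma(\hat w_n)$ are uniformly integrable. Their means thus converge to the mean of their limit law, which is $\frac12\tr(H\Sigma)$.
\end{proof}

We turn to $k$-means. For $\beta>0$, let $\C_\beta$ be the compact set of codebooks whose centers are pairwise at distance at least $\beta$. Note that $0\le\ell\le4$ and
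\begin{equation}\label{eq:lip}
|\ell(c,z)-\ell(c',z)|\le4\max_i\|c_i-c_i'\| .
\end{equation}

\begin{lemma}\label{lem:probe}
For every $\beta>0$ there is an $m$ such that $Q_1,\dots,Q_m$ probe $\C_\beta$.
\end{lemma}
\begin{proof}
The set $\phi(\C_\beta)$ is compact for every $m$. If the lemma fails, then for each $m$ there are $c^m,b^m\in\C_\beta$ such that $D_m=\ell(c^m,\cdot)-\ell(b^m,\cdot)$ satisfies
\begin{equation}\label{eq:contra}
\sup_{\mathbb B}|D_m|>m\max_{j\le m}\Big|\int D_m\,dQ_j\Big| .
\end{equation}
Pass to a subsequence along which $c^m\to c$ and $b^m\to b$. Since $|D_m|\le4$, the continuous function $\ell(c,\cdot)-\ell(b,\cdot)$ integrates to zero against every $Q_j$. Hence it vanishes on $\mathbb B$. The zeros of $\ell(c,\cdot)$ are the centers of $c$, so after relabeling the centers of the $b^m$ we may assume $b=c$.

Let $\rho_m=\max_i\|c_i^m-b_i^m\|$, which is positive by \eqref{eq:contra}. By \eqref{eq:lip} we have $|D_m|/\rho_m\le4$. Then \eqref{eq:contra} shows that $\int(D_m/\rho_m)\,dQ_j\to0$ for every $j$.

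Pass to a further subsequence on which $\rho_m$ is attained at a fixed index $i$ and $(c_i^m-b_i^m)/\rho_m$ tends to a unit vector $v$. Let $U_0=\{z\in\mathbb B:\|z-c_i\|<\beta/4\}$. For large $m$, the $i$-th center is the nearest one to every $z\in U_0$ in both codebooks. Hence, uniformly on $U_0$,
\[
\frac{D_m(z)}{\rho_m}=\frac{(c_i^m-b_i^m)^\top(c_i^m+b_i^m-2z)}{\rho_m}\longrightarrow2v^\top(c_i-z).
\]
The set $U_0$ has nonempty interior. It therefore contains a nonempty open set $U$ on which this limit has constant sign and absolute value at least some $a>0$. By the assumption on the sequence $(Q_j)$, some $j$ satisfies $a\,Q_j(U)>4(1-Q_j(U))$. For this $j$ the integrals $\int(D_m/\rho_m)\,dQ_j$ do not tend to zero, a contradiction.
\end{proof}

\begin{proof}\textbf{(of Theorem \ref{thm:kmeans})}
Fix a rational $\beta>0$ for which $\C_\beta$ is nonempty, and take $m$ from Lemma \ref{lem:probe}. Condition on $(\theta_j)_{j>m}$ and apply Corollary \ref{cor:probe} to the measure $P+\sum_{j>m}\theta_jQ_j$. The vector $(\theta_j)_{j\le m}$ has a density. Hence, almost surely, ERM over $\C_\beta$ has expected excess risk $O(1/n)$ under $P_\theta$, relative to the best codebook in $\C_\beta$. Fix a $\theta$ for which this holds for all such $\beta$.

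The source $P_\theta$ has support $\mathbb B$. Thus no optimal codebook has two equal centers, since moving one of them to a new point strictly lowers the distortion. By compactness there are $a>0$ and a rational $\beta>0$ such that every codebook with excess distortion at most $a$ lies in $\C_\beta$.

By \eqref{eq:lip} and Lemma \ref{lem:tal} applied on $\mathbb B^k$, the empirically optimal codebook has excess distortion above $a$ with probability exponentially small in $n$. Outside this event it lies in $\C_\beta$, and so it is an empirical minimizer over $\C_\beta$. Since $\C_\beta$ contains the optimal codebooks and the loss is bounded, the expected excess distortion is $O(1/n)$.
\end{proof}

\end{document}
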